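# Censorship Resistance in Multi-Unit On-Chain Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An auction run on a blockchain sees only the bids that proposers choose to include. Fox, Pai and Resnick showed that a second-price auction of one item can collapse when a bidder may pay to have rival bids omitted, because the tips that protect those bids are a public good. We ask what happens when the seller has more than one unit.

We study a uniform-price auction of $K$ units with no reserve price, in which the colluding bidder wants $d\le K$ units and has a uniformly distributed value. We let the number of honest bidders tend to infinity, and consider all symmetric equilibria that satisfy a refinement on bids, indifferences and off-path beliefs. With one unit, the price collapses to zero with limiting probability one. With two or more units, bidders compete through their tips to be spared, and this probability is bounded away from one. If we then let $K\to\infty$, it tends to zero if and only if $d=o(\sqrt K)$. In that case, for a single block, it is asymptotic to $\kappa\sqrt{(d^2/K)\ln(K/d^2)}$ with $\kappa\approx0.624$. If instead $d/\sqrt K\to\infty$, it tends to $3/4$ for a single block, and to $1/m$ for a fixed number $m\ge2$ of blocks.

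## 1. Introduction

A bid in an on-chain auction counts only if a proposer includes it before the deadline. A bidder can therefore remove his competitors by compensating the proposer for their tips. Fox, Pai and Resnick (2023) studied this attack on a second-price auction of one item. In their equilibrium the colluding bidder buys out all rival bids or none, so each tip protects every honest bidder equally. Honest bidders free ride, and as their number grows the colluding bidder almost always takes the item for nothing.

Many on-chain sales, such as token launches and NFT mints, offer many identical units. One might expect these to be no safer, since a colluding bidder can still drive the price to zero by removing the excess demand. In this paper we show that they behave quite differently.

The reason is that the colluding bidder no longer needs to censor everyone. To take $j$ of $K$ units he can leave $K-j$ rival bids in place, and he leaves those that are most expensive to remove. The bidders he spares also win at price zero. Honest bidders therefore compete for these places by tipping. The losers of this contest have posted tips too, and theirs are the tips that the colluding bidder must buy out.

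Formally, we consider a uniform-price auction with no reserve price. Honest bidders want one unit each and have i.i.d. values on $[0,1]$. The colluding bidder wants up to $d$ units, and his value per unit is uniform on $[0,1]$. The auction lasts $m$ blocks. We study symmetric equilibria under the refinement of Section 4, and prove that they exist when tips lie on a finite grid. As the number of honest bidders grows, the price concentrates on the competitive price $1$ and the censored price $0$. Let $q$ be any limit of the probability of the censored price. We prove the following, where the last two rows take $K\to\infty$ with $m$ fixed.

| Auction | Failure probability |
|---|---|
| $K=1$ | $q=1$ |
| $K\ge2$, any $d$ | $q\le1-c$ for an absolute constant $c>0$ |
| $d/\sqrt K\to\infty$ | $q\to3/4$ if $m=1$, and $q\to1/m$ if $m\ge2$ |
| $d/\sqrt K\to0$ | $q\sim\kappa\sqrt{2\ln M}/M$, where $M=m\sqrt K/d$ |

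We also show that $q$ stays away from zero when $d$ is of order $\sqrt K$. A large, heavily oversubscribed auction thus resists censorship exactly when the colluding bidder wants far fewer than $\sqrt K$ units. Intuitively, a bidder near the margin knows his rank only to within about $\sqrt K$. About $\sqrt K$ bidders therefore tip in the hope of being spared and turn out to be wrong, and the colluding bidder must spread the cost of their tips over $d$ units.

## 2. Related Literature

The closest work is Fox, Pai and Resnick (2023). The measure of censorship resistance, the tipping game and the single-item collapse are theirs. The first row of the table recovers their conclusion.

Later work has mostly sought to change the chain. Garimidi, Neu and Resnick (2025) and Alpos et al. (2026) design protocols that protect and hide bids. The latter mention the manipulation of a uniform clearing price as a motivation. Stouka, Ma and Thiery (2025) study bribery against inclusion lists, and Saraf et al. (2026) compute the cost of bribing concurrent proposers when tips are exogenous. Milionis and Babel (2026) study limits of equilibria with endogenous fees and find a Gaussian window of marginal users, in a model with no censor. Berger et al. (2025) study a censor facing one defender, and Liu et al. (2026) study single-item auctions with a monopolist intermediary. We know of no earlier equilibrium analysis of tips and censorship in a multi-unit auction.

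The forces at work have precedents elsewhere. Observable precautions both divert and deter attacks (Shavell, 1991), and competition to divert an attack can exhaust the defenders' surplus (Bachrach, Draief and Goyal, 2013). Our contest resembles a multi-prize all-pay auction (Barut and Kovenock, 1998) with a Poisson population (Myerson, 1998), except that the losing bids determine whether the prizes are awarded. Leaving units to rivals in order to lower one's own cost resembles demand reduction (Ausubel et al., 2014).

## 3. Formalizing the Cost of Censorship

Fox, Pai and Resnick describe a chain by its *censorship resistance* $\phi(t)$, the cost of suppressing a transaction with tip $t$. For $m$ blocks with distinct proposers, $\phi(t)=mt$. We use this cost throughout, with $m$ a positive integer.

Fix $1\le d\le K$. Consider tips $t_{(1)}\ge t_{(2)}\ge\cdots$ with finite sum, and put $t_{(0)}=\infty$. Censoring all but the $K-j$ highest tips leaves $j$ units unclaimed. It costs $mZ_j$, where
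$$Z_j=\sum_{i>K-j}t_{(i)},\qquad 1\le j\le K.$$

**Definition 1 (Buyout).** For a buyer who values each of $d$ units at $v_0$, the *buyout value* and the *buyout threshold* are
$$V=\max\Big\{0,\ \max_{1\le j\le d}(jv_0-mZ_j)\Big\},\qquad v^*=\min_{1\le j\le d}\frac{mZ_j}{j}.$$
The *buyout size* $J$ is $0$ if $V=0$, and is the smallest maximizing $j$ otherwise.

**Lemma 1.**

(a) $J\ge1$ if and only if $v_0>v^*$. Moreover $v^*\ge mt_{(K)}$.

(b) If $J\ge1$, then $mt_{(K-J+1)}\le v_0$. If $1\le J<d$, then $v_0\le mt_{(K-J)}$.

(c) Adding a tip $s$ to the list increases $Z_j$ by $\min\{s,t_{(K-j)}\}$.

*Proof.* Parts (a) and (c) follow from the definitions and $Z_j\ge jt_{(K)}$. For (b), compare $J$ with $J-1$ and with $J+1$. ∎

A buyout is only one of the colluding bidder's options. He could also censor selectively, using what the tips reveal about the bids. We allow this, and will show that it does not help him in the limit.

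## 4. Modelling the Auction

A seller has $K$ identical units. Honest bidders $1,\dots,n$, with $n>K$, want one unit each. Their values are i.i.d. from an atomless distribution $F$ on $[0,1]$ with $F(v)<1$ for $v<1$. Bidder 0 values each of up to $d$ units at an independent $v_0\sim U[0,1]$. Utilities are quasilinear.

Tips lie in a closed set $T_n\subseteq[0,1]$ containing $0$, and every point of $[0,1]$ is within $o(1)$ of $T_n$ as $n\to\infty$. This covers both the whole interval and grids of vanishing mesh. The game is as follows.

1. Honest bidders simultaneously submit sealed bids and public tips $t_i\in T_n$.
2. Bidder 0 sees the tips $\mathbf t$ and chooses a *plan*: a set $S$ of bidders to censor, and $d$ bids in $[0,v_0]$. (Higher bids are weakly dominated.) He pays the proposers $mB$, where $B=\sum_{i\in S}t_i$.
3. All other bids are included, and their tips are paid.
4. The $K$ highest included bids win, with ties resolved in favor of bidder 0. The price $P$ per unit is the $(K+1)$-st highest included bid, or $0$ if there is none.

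For a tip $t$, put
$$\underline v(t)=\min\{v\in[0,1]:\ n(1-F(v))\,t^2\le Kd\}.$$
By an *equilibrium* we mean a perfect Bayesian equilibrium with three properties.

* **(E1)** Honest bidders bid their values, which is weakly dominant, and use a common, possibly mixed, tipping strategy. Bidder 0 treats them symmetrically.
* **(E2)** Given the tips, bidder 0 believes that values are independent and that bidder $i$'s value has a law $\mu_{t_i}$ supported on $[\underline v(t_i),1]$.
* **(E3)** If bidder 0 leaves in place $K$ bids with $\underline v(t_i)>v_0$, so that he is sure to lose, then he censors nothing.

Condition (E3) only resolves an indifference about bids with zero tips. By the next lemma, the support condition in (E2) is automatic on the equilibrium path. Off the path it holds, for instance, if an unexpected tip is attributed to value $1$, as in the two-bidder equilibrium of Fox, Pai and Resnick.

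Let $U_n(v)$ be the expected payoff of an honest bidder with value $v$. Let $P_{-i}$ be the $K$-th highest included bid other than $i$'s, or $0$ if there is none. Note that every optimal plan has $mB\le dv_0$.

**Lemma 2.** Suppose that (E1) holds, that honest tips are best responses, and that $mB\le dv_0$ always. Then:

(a) If $t$ is an optimal tip for value $v$, then $v\ge\underline v(t)$.

(b) The expected sum of the tips paid is at most $K$, and $n\mathbb E[t_1]\le K+d$.

(c) $nU_n(v)\le K/(1-F(v))$ for $v<1$, and $U_n(1)\to0$ as $n\to\infty$.

*Proof.* With value $v$ and tip $t$, bidder $i$ earns $u(v,t)=\mathbb E[\mathbf 1\{i\notin S\}((v-P_{-i})^+-t)]$. Put $x(v,t)=\mathbb P[i\notin S,\ P_{-i}<v]$. He is included whenever $dv_0<t$, so $u(v,t)\le x(v,t)-t^2/d$. A zero tip earns at least $0$, so an optimal tip has $x(v,t)\ge t^2/d$.

Now $x(v,t)$ is a subgradient of $u(\cdot,t)$ at $v$. For optimal $t$ it is therefore a subgradient of the convex function $U_n$. Hence every higher type wins with probability at least $t^2/d$. There are at most $K$ winners, which gives (a).

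Honest payoffs are nonnegative in expectation, and their sum is at most $K$ minus the tips paid. Together with $B\le d$, this gives (b) and $n\int U_n\,dF\le K$. Since $U_n$ is nondecreasing and 1-Lipschitz, (c) follows. ∎

**Proposition 1.** If $T_n$ is finite, an equilibrium exists.

Proofs not given in the text are in the Appendix. The remaining results apply to all equilibria, whether or not $T_n$ is finite.

**Definition 2.** A *failure probability* for $(K,d,m)$ is a limit $q$ of $\mathbb P[P<1/2]$ along a sequence of equilibria with $n\to\infty$. We write $p=1-q$.

## 5. Results

We first reduce the game to a contest in tips. We then use the contest to compare one unit with two, and to study a colluding bidder with large demand.

### 5.1. Many Bidders

Let $\lambda_1<\lambda_2<\cdots$ be a Poisson process of rate one on $(0,\infty)$. Put $\lambda_0=0$, and let $N(x)$ count the points in $(0,x]$. Each point is a bidder, and its location is his expected rank by tip. A nonincreasing integrable function $\tau:(0,\infty)\to[0,1]$ gives tips $t_{(i)}=\tau(\lambda_i)$, and hence $Z_j$, $v^*$ and $J$.

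Let $J^s$ and $v^s$ be the buyout size and threshold after an entrant adds a tip $s$. The symbols $t_{(i)}$ and $\lambda_i$ still refer to the original list. Define
$$a(\lambda)=\mathbb P\big[J^{\tau(\lambda)}\ge1,\ \lambda<\lambda_{K-J^{\tau(\lambda)}}\big],\qquad b(s)=\mathbb P[J^s=0].$$
Thus $a(\lambda)$ is the probability that a buyout occurs and spares an entrant located at $\lambda$. If no buyout occurs, the entrant pays his tip and earns no surplus.

**Proposition 2.** Along a sequence of equilibria with failure probability $q$, the price converges in law to $0$ with probability $q$ and $1$ with probability $1-q$. The seller's expected revenue tends to $(1-q)K$, and the honest bidders' total expected payoff tends to $0$. Moreover, there is a function $\tau$ as above with $q=\mathbb P[J\ge1]$ and
$$(1-s)\,\mathbb P\big[J^s\ge1,\ s>t_{(K-J^s)}\big]\le s\,b(s)\qquad\text{for all }s\in(0,1),\tag{1}$$
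$$(1-\tau(\lambda))\,a(\lambda)=\tau(\lambda)\,b(\tau(\lambda))\qquad\text{for almost all }\lambda.\tag{2}$$

Condition (1) says that no tip earns a profit, and (2) says that the tips in use break even. Neither involves $F$. From now on $\tau$ is a function given by Proposition 2.

**Lemma 3.**

(a) $\tau\le q$, and $p\,\tau(\lambda)\le a(\lambda)\le\mathbb P[J\ge1,\ \lambda_K>\lambda]$ for almost all $\lambda$.

(b) $b(s)\ge(1-s)\min\{1,ms\}$ for all $s\in(0,1)$.

*Proof.* By Lemma 1(c), $J^s\ge1$ implies $J\ge1$. This gives the upper bound on $a$, as well as $a\le q$ and $b\ge p$. Then (2) gives $p\tau\le(1-\tau)a\le(1-\tau)q$ almost everywhere. Hence $\tau\le q$ almost everywhere, and everywhere by monotonicity.

For (b), suppose that $J^s\ge1$ and $v_0<ms$. By Lemma 1(b), at most $K-J^s$ tips in the enlarged list are at least $s$. One of them is the entrant's, so $s>t_{(K-J^s)}$. The probability in (1) is therefore at least $\min\{1,ms\}-b(s)$. Substituting and rearranging gives (b). ∎

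### 5.2. One Unit versus Two or More

**Proposition 3.** If $K=1$, every failure probability equals $1$. There is an absolute constant $c>0$ such that, for all $K\ge2$, $d\le K$ and $m\ge1$, every failure probability is at most $1-c$.

*Proof.* If $K=1$, then $a\equiv0$, while $b(s)>0$ for $s>0$. So (2) forces $\tau=0$, and $q=1$.

Let $K\ge2$, and let $j$ attain the minimum that defines $v^*$. Treating $j=1$ and $j\ge2$ separately in Lemma 1(c) gives $v^s\le v^*+ms/2+mt_{(K-1)}$. Since $p=\mathbb E\min\{1,v^*\}$ and $b(s)=\mathbb E\min\{1,v^s\}$, Lemma 3(b) with $s=1/(4m)$ yields
$$p+\mathbb E\min\{1,mt_{(K-1)}\}\ge\tfrac3{16}-\tfrac18=\tfrac1{16}.$$
By Lemma 1(a), $\mathbb E\min\{1,mt_{(K)}\}\le p$. The density of $\lambda_{K-1}$ at $x$ is $(K-1)/x$ times that of $\lambda_K$. Also $\mathbb P[\lambda_{K-1}\le(K-1)/32]\le1/32$, by Markov's inequality for $N((K-1)/32)$. Hence $\mathbb E\min\{1,mt_{(K-1)}\}\le32p+1/32$, and $p\ge1/1056$. ∎

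We have not optimized the constant. The bound holds even if bidder 0 wants every unit, since he would rather give up a unit than pay more than $v_0$ to free it.

### 5.3. A Colluding Bidder with Large Demand

Define
$$\bar q_m=1-\max_{0\le s\le1}(1-s)\min\{1,ms\}=\begin{cases}3/4,&m=1,\\ 1/m,&m\ge2.\end{cases}$$

**Proposition 4.** Every failure probability satisfies
$$q\le\bar q_m+\frac1{\sqrt K}+\frac{4m+8}K.$$
If $m$ is fixed and $d/\sqrt K\to\infty$, then $q\to\bar q_m$.

*Proof.* For the inequality, we show that one extra tip barely changes the probability of a buyout. Let $\xi$ be an independent uniform point of $(0,K/2)$. Adding $\xi$ to the Poisson process produces a law with density $N(K/2)/(K/2)$ relative to the original. The total variation distance is at most $K^{-1/2}$, so $\mathbb E\,b(\tau(\xi))\le p+K^{-1/2}$.

Let $j$ attain the minimum that defines $v^{\tau(\xi)}$, and replace the added tip $\tau(\xi)$ by $s$. If $j>K/4$, the cost per unit of this buyout rises by at most $4m/K$. If $j\le K/4$ and $N(K/2)<3K/4$, then $\tau(\xi)\ge t_{(K-j)}$, and by Lemma 1(c) the cost does not rise. Chebyshev's inequality gives $\mathbb P[N(K/2)\ge3K/4]\le8/K$. Hence
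$$b(s)\le p+K^{-1/2}+(4m+8)/K,$$
and Lemma 3(b) gives the inequality.

Now let $d/\sqrt K\to\infty$. Choose $\lambda$ within $1$ of $K-d/2$ at which (2) holds. Put $t=\tau(\lambda)$, $h=K-\lambda$ and $j=K-N(\lambda)$. Then $j/h\to1$ in probability, so $1\le j<d$ with probability $1-o(1)$. On that event $Z_j=\sum_{\lambda_i>\lambda}\tau(\lambda_i)$. By Lemma 3(a) and Proposition 3, this sum has mean
$$\int_\lambda^\infty\tau\le th+\frac{\mathbb E(\lambda_K-K)^+}{p}\le th+\frac{\sqrt K}{c}=h\,(t+o(1)).$$
Its variance is at most its mean. Therefore $(v^*-mt)^+\to0$ in probability, and $\mathbb P[J=0,\ v_0>mt]\to0$. It follows that
$$\mathbb P[J\ge1,\ v_0\le mt]=\min\{1,mt\}-p+o(1).$$

On the event that defines $a(\lambda)$ we have $J\ge1$ and $1\le J^t<j$, and the entrant is among the first $K-J^t$ bidders. If $j<d$, Lemma 1(b) for the enlarged list then gives $v_0\le mt$. So $a(\lambda)\le\min\{1,mt\}-p+o(1)$. By (2) and $b\ge p$,
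$$tp\le(1-t)\big(\min\{1,mt\}-p\big)+o(1).$$
Thus $p\le(1-t)\min\{1,mt\}+o(1)\le1-\bar q_m+o(1)$. ∎

In a large single-block auction, the seller therefore keeps asymptotically at least a quarter of the competitive revenue, whatever the demand of the colluding bidder.

## 6. Restoring Censorship Resistance

The seller has two instruments that require no change to the chain.

### 6.1. Selling More Units

Let $\mathcal J_0$ and $\mathcal J_1$ be the Bessel functions of the first kind, and let $\zeta\approx2.405$ be the first positive zero of $\mathcal J_0$. Put
$$\kappa=\tfrac12\zeta\,\mathcal J_1(\zeta)\approx0.624,\qquad M=\frac{m\sqrt K}{d}.$$

**Proposition 5.** Every failure probability satisfies $q\ge1/(8(m+M)^2)$. If $m$ is fixed and $d/\sqrt K\to0$, then
$$q=(\kappa+o(1))\,\frac{\sqrt{2\ln M}}{M}.$$

Propositions 2 and 5 together give the following.

**Corollary 1.** Fix $m$, let $n\to\infty$, and then let $K\to\infty$. For every selection of equilibria, the seller's expected revenue per unit tends to the competitive price $1$ if and only if $d=o(\sqrt K)$. If $m=d=1$, the expected revenue is
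$$K-(\kappa+o(1))\sqrt{K\ln K}.$$

A colluding bidder who wants one unit thus costs the seller a vanishing share of her revenue. The absolute loss is nevertheless unbounded, although he himself gains at most $1$.

### 6.2. Auction over Multiple Blocks

By Proposition 3, no fixed number of blocks protects a single-item auction once bidders are numerous. For many units the situation is different. Proposition 4 bounds the limiting failure probability by $1/m+o(1)$ as $K\to\infty$, for every fixed $m\ge2$ and every $d$. Against a colluding bidder with $d/\sqrt K\to\infty$, a second block raises the seller's share of the competitive revenue from $1/4$ to $1/2$. Against one with $d=o(\sqrt K)$, Proposition 5 shows that $m$ blocks divide the loss by $m$ to first order.

## 7. Discussion

The exposure of an auction to censorship depends on what is being sold as well as on the chain. With one item, a tip mainly benefits others. With several, it also competes for a place among the spared, and that competition finances the protection of the auction. The protection is costly: in the limit, honest bidders spend all of their expected gains from censored prices on tips.

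### 7.1. Future Directions

We have not determined the failure probability for small $K\ge2$ or for $d$ of order $\sqrt K$, nor shown that it is unique there. We take $n\to\infty$ before $K\to\infty$, so auctions with $n$ comparable to $K$ remain open. Selective censorship may matter in that regime. Existence is proved only for finite tip sets, and we do not know whether the off-path restriction in (E2) can be dropped. Reserve prices and several colluding bidders are natural extensions.

## Appendix A. Omitted Proofs

In the finite game, let $X$ be the number of units that bidder 0 wins, and let $Y=X(v_0-P)-mB$ be his payoff. Let $W=W(\mathbf t,v_0)$ be his optimal expected payoff under his beliefs. A buyout with zero bids is always available, so $W\ge V$.

### A.1. Proof of Proposition 1

We use distributional strategies (Milgrom and Weber, 1985), and handle ties by a payoff-security argument in the spirit of Reny (1999). Consider triples $(\sigma,\mu,\rho)$ of the following kind.

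* $\sigma$ is a law on $[0,1]\times T_n$ with first marginal $F$.
* For each $t\in T_n$, $\mu_t$ is a law on $[\underline v(t),1]$.
* For each tip profile $\mathbf t$, $\rho_{\mathbf t}$ is a joint law of $v_0$ and a plan, with $v_0$ uniform, supported on the compact set where $mB\le dv_0$ and (E3) hold. The family $\rho$ is symmetric under relabeling of honest bidders.

These triples form a nonempty convex set, compact in the weak topology. The excluded plans earn at most $0$, so excluding them does not change $W$.

Map $(\sigma,\mu,\rho)$ to the set of triples $(\sigma',\mu',\rho')$ such that:

1. $\sigma'$ is an honest best response to $(\sigma,\rho)$;
2. for each $t$, the measure $\sigma([0,1]\times\{t\})\,\mu'_t$ is the image of $\sigma(\cdot\times\{t\})$ under $v\mapsto\max\{v,\underline v(t)\}$;
3. each $\rho'_{\mathbf t}$ is optimal under the beliefs $\mu$.

Honest payoffs are continuous in all bids, and $T_n$ is finite. So the first two conditions define correspondences with closed graphs and nonempty convex values.

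For the third, $Y=X(v_0-P)^+-mB$ is bounded and upper semicontinuous, because ties favor bidder 0. Its expectation is therefore upper semicontinuous in $(\rho',\mu)$. Maximizers exist, form a convex set, and can be symmetrized.

If ties went against bidder 0, his payoff would be lower semicontinuous, and its supremum over plans would still be $W$. Indeed, suppose that he raises each bid by $\varepsilon$, capped at $v_0$. Whenever he previously won at a price below $v_0$, his winning bids now strictly exceed every previously losing honest bid, and the price rises by at most $\varepsilon$. So he loses at most $d\varepsilon$. Hence $W$ is lower semicontinuous in $\mu$, and so is $\int W\,dv_0$ by Fatou's lemma. The third correspondence therefore has a closed graph too.

By Glicksberg (1952), a closed-graph correspondence with nonempty convex values from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point. Modify the strategies at a fixed point on null sets so that every type optimizes. By Lemma 2(a), the truncation in condition 2 has no effect, so beliefs obey Bayes' rule. ∎

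### A.2. Proof of Proposition 2

We consider two scenarios. The first is equilibrium play. In the second, bidder 1 tips $s_n\in T_n$, where $s_n\to s\in(0,1)$, and his value is drawn from $\mu_{s_n}$. In both, bidder 0's beliefs are correct, so $\mathbb E[Y\mid\mathbf t,v_0]=W\ge V$.

Given $\gamma\in(0,1)$, call an honest bidder *low* if his value is at most $1-\gamma$, and *high* otherwise. Put
$$\delta_n=\sqrt{\frac{Kd}{n(1-F(1-\gamma))}}\to0.$$
A tip $t>\delta_n$ has $\underline v(t)>1-\gamma$, so low bidders tip at most $\delta_n$.

Let $Q$ be the $K$-th highest included bid, or $0$ if there is none. Let $L$ be the sum of all low bidders' tips. Let $D\le L$ be the sum of the included low bidders' tips if $Q\le1-\gamma$, and $0$ otherwise.

**Step 1: in equilibrium, bidder 0 earns approximately $V$.** Suppose that $X\ge1$ and $v_0\le1-\gamma$. Then $Q\le1-\gamma$, so every included high bid wins, and there are at most $K-X$ of them. Hence $B\ge Z_X-D$, and
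$$Y\le Xv_0-mZ_X-XP+mD.\tag{3}$$
If $X=0$, then $Y\le0$. So in all cases $Y\le V+mD+d\,\mathbf 1\{v_0>1-\gamma\}$. Since $\mathbb E[Y-V]\ge0$, in both scenarios
$$\mathbb E|Y-V|\le2m\,\mathbb ED+2d\gamma.\tag{4}$$

Consider equilibrium play, and let $I$ be the number of included honest bids. A bidder with value $1-\gamma/2$ can draw his tip from the overall equilibrium distribution of tips. Since $P_{-i}\le Q$, summing over bidders and using Lemma 2(b) gives
$$nU_n(1-\gamma/2)\ge\tfrac\gamma2\,\mathbb E\big[I\,\mathbf 1\{Q\le1-\gamma\}\big]-K.$$
By Lemma 2(c) the expectation on the right is bounded in $n$, so $\mathbb ED=O(\delta_n)$. As $\gamma$ is arbitrary, (4) gives $\mathbb E|Y-V|\to0$. Also $\mathbb E|W-V|=\mathbb E[Y-V]\to0$. Thus, for each fixed $\gamma$, the variable $\Delta=|Y-W|+mD$ tends to $0$ in mean.

**Step 2: in equilibrium, low bidders rarely win.** Let $\Gamma$ be the event that a low bidder wins. On $\Gamma$ we have $Q\le1-\gamma$, and at most $K-X-1$ high bids are included. Hence $B\ge Z_{X+1}-D$, and
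$$W\le Xv_0-mZ_{X+1}+\Delta.$$
If $X<d$, comparison with $W\ge(X+1)v_0-mZ_{X+1}$ gives $v_0\le\Delta$, which has vanishing probability.

The case $X=d$ can occur on $\Gamma$ only if $d<K$. Then put $w=dv_0-mZ_{d+1}$, fix a small $\varepsilon>0$, and let $H=\{W\le w+\varepsilon\}$. We have $\mathbb P[\Gamma]\le\mathbb P[H]+o(1)$.

Let bidder 1, with value $1$, replace the tip $t_1$ in the equilibrium profile by a fixed tip in $T_n\cap[3\varepsilon,4\varepsilon]$. We continue to compute $W$, $w$ and $H$ at the original profile. Suppose that $H$ holds and $t_1\le\varepsilon$. At the new profile, bidder 0 can earn at least $w$ by sparing bidder 1 and the $K-d-1$ highest other tips. A plan that censors bidder 1 earns at least $2\varepsilon$ less than it did at the original profile, and so at most $w-\varepsilon$. Therefore bidder 1 is included.

Bidder 0 must also believe that he wins a unit with probability at least $w/d$. Whenever he does, $P_{-1}\le v_0$. This last event does not involve bidder 1's value, so bidder 0's belief about it is correct. Consequently
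$$U_n(1)\ge\mathbb E\Big[(1-v_0)\frac{w^+}{d}\,\mathbf 1\{H,\ t_1\le\varepsilon\}\Big]-4\varepsilon.$$
On $H$ we have $w\ge-\varepsilon$. Given the tips and $\eta>0$, the set of $v_0$ with $-\varepsilon\le w\le\eta d$ or $v_0>1-\eta$ has measure at most $2\eta+\varepsilon$. So
$$U_n(1)\ge\eta^2\big(\mathbb P[H]-\mathbb P[t_1>\varepsilon]-2\eta-\varepsilon\big)-4\varepsilon.$$
Lemma 2 now gives $\limsup\mathbb P[\Gamma]\le4\varepsilon/\eta^2+2\eta+\varepsilon$. Letting $\varepsilon\to0$ and then $\eta\to0$ shows that $\mathbb P[\Gamma]\to0$.

**Step 3: low tips vanish.** In equilibrium, low bidders together pay at least $(L-dv_0)^+$ in tips and gain at most $K\mathbf 1_\Gamma$. Their expected payoffs are nonnegative, and $L$ is independent of $v_0$. By Jensen's inequality,
$$\mathbb E(\mathbb EL-dv_0)^+\le K\,\mathbb P[\Gamma]\to0,$$
so $\mathbb EL\to0$. The same holds in the second scenario, where bidder 1 is high for large $n$. By (4), $\mathbb E|Y-V|\to0$ in both scenarios.

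**Step 4: the outcome.** We claim that in both scenarios $\mathbb P[X=J]\to1$ and, in probability,
$$\mathbf 1\{J\ge1\}\big(P+|B-Z_J|\big)+\mathbf 1\{J=0\}(1-P+B)\to0.\tag{5}$$
Fix $\gamma$ and $0<\varepsilon<\gamma/4$. Given the tips, the $d+1$ expressions compared in Definition 1 are affine in $v_0$ with distinct integer slopes. So with probability $1-O(\gamma)-o(1)$ they differ pairwise by more than $\gamma$, and also $v_0\le1-\gamma$, $|Y-V|\le\varepsilon$, $mL\le\varepsilon$, and more than $K$ bidders are high. Work on this event.

If $X\ge1$, then (3) gives $Xv_0-mZ_X-XP\ge V-2\varepsilon$. Hence $X=J$, $XP\le2\varepsilon$ and $m|B-Z_J|\le3\varepsilon$.

If $X=0$, then $V+mB\le\varepsilon$. Hence $J=0$, $mB\le\varepsilon$ and $mZ_1>\gamma$. There are two cases.

* If $mt_{(K)}>\gamma/2$, the $K$ highest tips are all included. For large $n$ they exceed $\delta_n$, so nothing is censored, by (E3).
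* Otherwise $m\sum_{i>K}t_{(i)}>\gamma/2>m(B+L)$. The included high bidders' tips then sum to more than the $K$ highest tips.

In either case more than $K$ high bids are included, so $P>1-\gamma$. As $\gamma$ is arbitrary, the claim follows. This proves the statements about the price and the revenue $KP$, and shows that $\mathbb P[J\ge1]\to q$ in equilibrium play.

**Step 5: the Poisson limit.** Represent the equilibrium tips as the values of a nonincreasing function $\tau_n$ at $n$ independent uniform points of $(0,n)$, and extend $\tau_n$ by zero. Then $\int\tau_n\le K+d$. By Helly's selection theorem and Fatou's lemma, along a subsequence $\tau_n\to\tau$ pointwise and $\int\tau_n\to A+\int\tau$ for some $A\ge0$.

On $(0,R]$ the points converge in total variation to the Poisson process. The sum of the tips beyond $R$ has mean tending to $A+\int_R^\infty\tau$. Its variance is at most $\tau_n(R)\int\tau_n\le(K+d)^2/R$. Letting $R\to\infty$ gives
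$$\Big(t_{(1)},\dots,t_{(K)},\sum_it_i\Big)\Rightarrow\Big(\tau(\lambda_1),\dots,\tau(\lambda_K),\ A+\sum_i\tau(\lambda_i)\Big).$$
The same holds with bidder 1 removed.

For the moment, add $A$ to every $Z_j$ in the limit model. Since $v_0$ is uniform and independent of the tips, the buyout size is almost surely locally constant in these variables, and so converges jointly with them. In particular $q=\mathbb P[J\ge1]$.

**Step 6: no tip earns a profit.** Consider the second scenario. Suppose that $J\ge1$ and that $s_n$ exceeds the $(K-J)$-th highest of the other tips by at least $\eta>0$. When $X=J$ and $v_0\le1-\gamma$, at most $K-J$ high bids are included. Censoring bidder 1 would then give $B\ge Z_J+\eta-L$, which has vanishing probability by (5) and Step 3.

Bidder 1's value tends to $1$, and $\gamma$ is arbitrary. So, up to errors that vanish in probability, he earns $1-s$ on this event. Likewise he earns $0$ or $1-s$ on the rest of $\{J\ge1\}$, and at least $-s$ on $\{J=0\}$. His expected payoff is at most $U_n(1)\to0$. Passing to the limit and then letting $\eta\to0$ gives (1).

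Put $\pi(\lambda)=(1-\tau(\lambda))a(\lambda)-\tau(\lambda)b(\tau(\lambda))$. If $\tau(\lambda)<1$, let $s\downarrow\tau(\lambda)$ in (1). Almost surely $J^s=J^{\tau(\lambda)}$ eventually, and $\lambda<\lambda_i$ implies $s>t_{(i)}$. Hence $\pi(\lambda)\le0$. This is immediate if $\tau(\lambda)=1$.

**Step 7: the tips in use break even.** In equilibrium play, the sum of honest payoffs is at most $(K-X)(1-P)-\sum_it_i+B$. This expression is at most $K$. By (5) it converges in law to
$$\Pi=\mathbf 1\{J\ge1\}\sum_{i=1}^{K-J}(1-t_{(i)})-\mathbf 1\{J=0\}\Big(A+\sum_{i\ge1}t_{(i)}\Big).$$
By Fatou's lemma, $\mathbb E\Pi$ is at least the upper limit of the honest bidders' total expected payoff, which is nonnegative.

The Mecke equation (Last and Penrose, 2017, Theorem 4.1) states that for the rate-one Poisson process $\Lambda$ and any nonnegative measurable $\psi$,
$$\mathbb E\sum_{\lambda\in\Lambda}\psi(\lambda,\Lambda)=\int_0^\infty\mathbb E\,\psi(\lambda,\Lambda\cup\{\lambda\})\,d\lambda.$$
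Applying it to the two sums gives
$$0\le\mathbb E\Pi=\int_0^\infty\pi(\lambda)\,d\lambda-A\,\mathbb P[J=0].$$
If $A>0$, then $\mathbb P[J=0]\ge\mathbb P[dv_0<mA]>0$, which contradicts $\pi\le0$. So $A=0$ and $\pi=0$ almost everywhere, which is (2). Also $\mathbb E\Pi=0$. Since the argument applies within every subsequence, the honest bidders' total expected payoff tends to $0$. ∎

### A.3. Proof of Proposition 5

**The lower bound.** Since $\tau\le q$,
$$Z_d\le q\,(N(K)-K+d)^++\sum_{\lambda_i>K}\tau(\lambda_i).$$
We may assume that $q\le1/4$. By Lemma 3(a) and the Cauchy–Schwarz inequality,
$$\mathbb EZ_d\le q(d+\sqrt K)+\frac1p\,\mathbb E\big[\mathbf 1\{J\ge1\}(\lambda_K-K)^+\big]\le q(d+\sqrt K)+\frac43\sqrt{qK}.$$
Since $p\le\mathbb Ev^*\le m\,\mathbb EZ_d/d$, we get
$$\tfrac34\le q(m+M)+\tfrac43M\sqrt q\le2(m+M)\sqrt q,$$
and the bound follows.

For the rest of the proof, $m$ is fixed and $M\to\infty$. Put $k=K-d$. Let $f$ and $f_K$ be the Gamma densities of $\lambda_k$ and $\lambda_K$.

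**Step 1: $q\to0$.** The buyout size $J$ is a function of $v_0$ and $(\lambda_{k+1},\lambda_{k+2},\dots)$. Let $J'$ be the same function of $v_0$ and $(\lambda_k,\lambda_{k+1},\dots)$. If $s>\tau(\lambda)$ and $\lambda_k>\lambda$, then $s>t_{(k)}$, and $J^s=J'$ by Lemma 1(c). The probability in (1) is at most $1-b(s)$, so (1) implies that it is at most $s$. Letting $s\downarrow\tau(\lambda)$, we obtain
$$\tau(\lambda)\ge h(\lambda):=\mathbb P[J'\ge1,\ \lambda_k>\lambda].\tag{6}$$
The laws of $\lambda_k$ and $\lambda_{k+1}$ are within $k^{-1/2}$ in total variation. The later increments are independent of these points and have the same law. So $h(0)=q+o(1)$.

Suppose that $h(0)\ge3\beta>0$ along a subsequence, and choose $x$ with $h(x)=2\beta$. For large $K$ we have $f\le K^{-1/2}$, so $\tau\ge h\ge\beta$ on $(x,x+\beta\sqrt K]$. With probability $1-o(1)$ this interval contains at least $\beta\sqrt K/2$ points. If also $\lambda_k\le x$, every buyout in the definition of $J'$ must censor all but at most $d$ of them. This costs at least $\beta(\beta\sqrt K/2-d)>d$, so $J'=0$. Thus $h(0)-h(x)\to0$, a contradiction. Hence $q\to0$.

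**Step 2: an approximate integral equation.** Put $\Xi=mZ_d/d$ and
$$g(x)=\mathbb P[v_0>\Xi\mid\lambda_k=x]=\mathbb E[(1-\Xi)^+\mid\lambda_k=x].$$
All tips are at most $q$. So if $v_0>mq$, Lemma 1(b) shows that $J$ and $J^{\tau(\lambda)}$ lie in $\{0,d\}$, and either can equal $d$ only if $v_0>\Xi$. Conversely, $v_0>\Xi$ always implies $J\ge1$. Since $\mathbb P[J\ge1\mid v_0]$ is nondecreasing in $v_0$, we have $\mathbb P[J\ge1,\ v_0\le mq]\le mq^2$. Therefore
$$(1-mq)\,q\le\int_0^\infty gf\le q.\tag{7}$$

Next, $J'\ge1$ whenever $v_0>\Xi+mq$. With (6), this gives the first inequality below. The second follows from $p\tau\le a$, after splitting the event that defines $a(\lambda)$ according to whether $v_0>mq$:
$$\int_\lambda^\infty(g-mq)f\ \le\ \tau(\lambda)\ \le\ \frac1p\int_\lambda^\infty(gf+mqf_K).\tag{8}$$
The second inequality extends from almost all $\lambda$ to all $\lambda$, because $\tau$ is monotone and the right side is continuous.

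**Step 3: rescaling.** For $x>k-1$, let $\ell(x)=x/(x-k+1)$, so that $(\ln f)'=-1/\ell$. The function $f\ell^2$ decreases from $\infty$ to $0$. Let $x_0$ solve $f(x_0)\ell(x_0)^2=d/m$.

For $x=k-1+z\sqrt k$ with $1\le z=O(\sqrt{\ln K})$, Stirling's formula gives
$$\ell(x)\sim\frac{\sqrt K}{z},\qquad\frac md\,f(x)\ell(x)^2\sim\frac{Me^{-z^2/2}}{\sqrt{2\pi}\,z^2}.$$
Evaluating at $z=(1\pm\eta)\sqrt{2\ln M}$ shows that $x_0$ corresponds to $z\sim\sqrt{2\ln M}$. Writing $\ell=\ell(x_0)$ from now on, we have
$$\frac d{m\ell}\sim\frac{\sqrt{2\ln M}}M.\tag{9}$$

For $x=x_0+\ell u>0$, define
$$r(u)=\frac{f(x)}{f(x_0)},\qquad G(u)=g(x),\qquad\theta(u)=\frac{m\ell}d\,\tau(x),\qquad y(u)=1-\int_u^\infty\theta.$$
Log-concavity of $f$ gives $r(u)\le e^{-u}$. Since $\ell^2(\ln f)''\to0$ uniformly for bounded $u$, we also have $r(u)\to e^{-u}$. Moreover, for large $K$,
$$f_K(x)/f(x)\le(x/k)^d\le e^{d(x-k)/k}\le2e^{|u|/2},$$
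because $d(x_0-k)/k\to0$ and $d\ell/k\to0$. So (8) gives, for each fixed $u$,
$$\theta(u)=\int_u^\infty Gr+o(1).\tag{10}$$
It also gives $\theta(u)\le C\int_u^\infty e^{-w+|w|/2}\,dw$ for a constant $C$.

**Step 4: the limit equation.** By Helly's theorem and dominated convergence, every subsequence has a further subsequence along which $\theta$ and $y$ converge pointwise, say to $\theta_\infty$ and $y_\infty$. Given $\lambda_k=x_0+\ell u$, the variable $\Xi$ is a sum over a Poisson process with terms at most $mq$. Its mean is $1-y(u)$, and its variance is at most $mq(1-y(u))\to0$. Hence $G\to y_\infty^+$, and (10) yields
$$\theta_\infty(u)=\int_u^\infty e^{-w}y_\infty(w)^+\,dw,\qquad y_\infty(u)=1-\int_u^\infty(w-u)e^{-w}y_\infty(w)^+\,dw.$$

By Grönwall's inequality on each half-line $[u,\infty)$, the second equation has at most one solution. Let $u_0$ satisfy $2e^{-u_0/2}=\zeta$. Integrating term by term shows that, for $u\ge u_0$, the solution is
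$$y_\infty(u)=\sum_{i\ge0}\frac{(-1)^ie^{-iu}}{(i!)^2}=\mathcal J_0(2e^{-u/2}).$$
For $u<u_0$ it is negative and linear, with slope $e^{-u_0/2}\mathcal J_1(\zeta)=\kappa$. Since the limit is unique, the whole sequence converges.

Fix $u_1<u_0$ with $y_\infty(u_1)<-1$. Then $\theta(u_1)\to\kappa$ and $\int_{u_1}^\infty Gr\to\kappa$.

**Step 5: the remaining tail.** Since $\theta$ is nonincreasing, for large $K$ and all $u\le u_1$ the conditional mean of $\Xi$ satisfies
$$\nu:=1-y(u)\ge2+\tfrac\kappa2(u_1-u).$$
Put $\alpha=1/(2mq)$. We have $1-e^{-x}\ge3x/4$ on $[0,1/2]$, so the Laplace transform of a Poisson sum gives $\mathbb E[e^{-\alpha\Xi}\mid\lambda_k=x_0+\ell u]\le e^{-3\alpha\nu/4}$. Therefore
$$G(u)\le\mathbb P[\Xi\le1\mid\lambda_k=x_0+\ell u]\le e^{\alpha-3\alpha\nu/4}\le e^{-\alpha\nu/4}.$$
Since $\alpha\to\infty$ and $r(u)\le e^{-u}$, it follows that $\int_{u\le u_1}Gr\to0$. Thus
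$$\int_0^\infty gf=\frac d{m\ell}\int Gr=(\kappa+o(1))\frac d{m\ell}.$$
With (7) and (9), this gives $q=(\kappa+o(1))\sqrt{2\ln M}/M$. ∎
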